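# Social Learning in Recurring Games with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jackson and Kalai showed that when successive groups play a Bayesian game and learn about the type distribution from public signals, late play is close to equilibrium of the true game. They assumed two conditions on information, countably many types, and a prior with countable support, and they asked what happens without countability. Keeping their two conditions, we show that late play is almost surely an approximate equilibrium whenever the prior is *dominated*, meaning that almost all type distributions have densities with respect to one measure. Types, actions and signals may lie in any standard Borel spaces, and every prior over a countable type space is covered. Domination is also necessary: every other prior fails in some equilibrium of a game with countably many actions. More precisely, the worst-case long-run error of public forecasts equals the mass of the part of the true distribution that is singular to the prior mean. For a class of games that includes independent private values with observed actions, we dispense with the two conditions and bound the expected number of stages in which a given role has regret above $\epsilon$. With $d$ type profiles, the worst case over priors, games in the class, and equilibria is of exact order $d\epsilon^{-2}\log(1/\epsilon)$.

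## 1. Introduction

Many games are played over and over by people who each take part only once. The participants do not know how preferences are distributed in the population, but they can consult a public record of earlier play. Jackson and Kalai (1995, 1997), henceforth JK, call such an interaction a recurring game. Their main theorem says that late groups play approximately as if they knew the distribution. It requires two conditions on information: signals are payoff sufficient, and social learning implies private learning. (Our references to JK use the numbering of the 1995 version, where this is Theorem 1.)

The theorem also requires a countable set of types and a prior with countable support. The true distribution then has positive prior probability, so the merging theorems of Blackwell and Dubins (1962) and Kalai and Lehrer (1993) apply. This excludes even a uniform prior on the frequency of one of two types. With that prior and publicly revealed types, the true law of the history is singular to the players' beliefs. In their concluding remarks, JK leave open what happens when countability is dropped.

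We answer this question. Let $\lambda$ be the prior mean of the type distribution, and let $\kappa(\tau)$ be the mass of the part of the realized distribution $\tau$ that is singular to $\lambda$. For every prior, game and strategy profile, the long-run error of the public forecast is almost surely at most $\kappa(\tau)$. For every prior, this bound is attained in an equilibrium of a game with countably many actions. Consequently, JK's two conditions guarantee eventual approximate equilibrium in all games exactly when $\kappa(\tau)=0$ almost surely, that is, when the prior is dominated.

JK's second conclusion is that late strategies are close to those of an exact equilibrium. With finitely many actions and countably many types, it too extends to every prior. With a continuum of types its type-by-type form is false, even for a two-point prior. An aggregated form holds when actions are finite and information is absolutely continuous.

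We also measure how often learning fails. For signals that we call transparent, an entropy of the prior at scale $\epsilon$ bounds the expected number of stages with regret above $\epsilon$, over the whole infinite horizon. With $d$ type profiles this gives $O(d\epsilon^{-2}\log(1/\epsilon))$ for every prior, and we prove a matching lower bound.

The closest probabilistic result is Theorem 1 of Berti, Pratelli and Rigo (2013). It shows that domination yields convergence of forecasts in total variation when the draws themselves are observed. Our converse builds on their observation that absolutely continuous forecasts cannot approach a singular limit. In a recurring game, however, the draws are filtered through strategies that change with the history, and $\tau$ may never be identified.

Several other papers relax the countability or absolute continuity assumptions. Easley and Kiefer (1988) study limit beliefs under endogenous experiments, using compactness and continuity. Lehrer and Smorodinsky (1996) obtain merging along a set of dates of density one, and Noguchi (2015) characterizes the sets of processes that some prior learns. Here the prior is given, no continuity is assumed, and convergence is along all dates. Jackson and Kalai (1999) admit uncountably many types in a reputation model by means of purification. Tao and Xu (2026) obtain convergence rates in parametric Bayesian games where type profiles are revealed after each round.

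Fudenberg and Levine (1992) and Gossner (2011) bound forecast errors in terms of the prior probability of the truth, which in our setting is typically zero. Our proof combines two familiar devices: testing a forecaster by betting against it (Shafer and Vovk (2001)), and comparing members of a net on the sets where one density exceeds another (Yatracos (1985)).

Section 2 gives two examples. Sections 3 to 5 present the model, the learning lemmas, and equilibrium. Section 6 proves convergence, Section 7 proves the converse, and Section 8 treats the number of mistakes. Section 9 concludes.

## 2. Motivating Examples

**Example 1.** *An Auction with an Unknown Density.*

At each date, new bidders take part in a first price auction with a finite grid of bids. Their private values are drawn independently from an unknown density on $[0,1]$. The common prior over densities is arbitrary. Bids are published, and values are not.

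The record reveals only how often values fall in the regions assigned to the various bids, and those regions move as beliefs change. Nothing ensures that the density is learned. Nevertheless, Theorem 3 shows that in every equilibrium the expected gain available to a bidder who knew the density tends to zero almost surely.

**Example 2.** *Failure under a Dirichlet Prior.*

Player 1's type is an infinite binary sequence. The type distribution is $\tau=\sum_k c_k\delta_{y_k}$. The $y_k$ are independent sequences of fair coin tosses, and the positive weights $c_k$ sum to one and are independent of them. The Dirichlet process with the fair coin base measure has this form (Sethuraman (1994)).

Each player announces a bit, and the announcements are published. Player 1 is indifferent among outcomes. Player 2 has no private information and receives 1 for a match and 0 otherwise.

Let player 1 announce digit $t$ of her type at date $t$. Digit $t$ of the $y_k$ is independent of the earlier record, so an even mixture is optimal for player 2. Had he known $\tau$, he could have gained
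$$\Big|\sum_k c_k\big(y_k(t)-\tfrac12\big)\Big|.$$
Given the weights, these gains are independent and identically distributed over dates. By symmetry of the first term, each is at least $c_1/2$ with probability at least $1/2$. Almost surely, then, player 2 forgoes at least $c_1/2$ in at least half of the stages in the long run.

## 3. Recurring Games

All spaces are standard Borel, and all primitives and strategies are Borel measurable. We write $\Delta(X)$ for the probability measures on $X$. Logarithms are natural.

A *stage game over* $\Theta$ has roles $i=1,\dots,n$. A type profile $\theta\in\Theta$ is drawn, and the player in role $i$ observes her type $\theta_i=\pi_i(\theta)\in\Theta_i$. The profile may have components that nobody observes. She chooses $a_i\in A_i$ and receives $u_i(a,\theta)\in[0,1]$. Other bounded payoffs can be rescaled to this range. A public signal $s\in S$ is then drawn from $\mu(\cdot|a,\theta)$.

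A *stage strategy profile* $\alpha$ consists of kernels $\alpha_i(\cdot|\theta_i)\in\Delta(A_i)$. It induces a kernel from profiles to signals,
$$K_\alpha(\theta,B)=\int\mu(B|a,\theta)\prod_i\alpha_i(da_i|\theta_i).$$
For a finite measure $\nu$ on $\Theta$, we write $\nu K_\alpha$ for the induced measure on $S$.

### Uncertain Recurring Games

A distribution $\tau\in\Delta(\Theta)$ is drawn once from a common prior $\Gamma$ and is not revealed. At each stage, a fresh profile is drawn from $\tau$ for a new group of players. The group at stage $t+1$ sees the history $h^t=(s^1,\dots,s^t)$ and uses the stage profile $\sigma^t=\sigma(\cdot\,,h^t)$, where $\sigma$ is jointly measurable in type and history. Probabilities and expectations refer to the resulting joint law of $\tau$ and play.

For $t\ge0$, put
$$\tau_t=E[\tau\mid h^t],\qquad K_t=K_{\sigma^t},\qquad p_t=\tau_tK_t,\qquad q_t=\tau K_t .$$
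The next signal has law $p_t$ given $h^t$, and law $q_t$ given $(\tau,h^t)$.

For finite measures, define
$$D(\nu,\nu')=\sup_B\,[\nu(B)-\nu'(B)]=\sup_{0\le f\le1}\int f\,d(\nu-\nu').$$
This satisfies the triangle inequality, and it does not increase when the same probability kernel is applied to both measures. For probability measures it is the total variation distance, written $\|\nu-\nu'\|$. The *forecast error* is
$$e_t=\|q_t-p_t\|.$$

### Dominated Priors

Let $\lambda=\tau_0$. Write the Lebesgue decomposition of $\tau$ as $g_\tau\lambda+\tau^\perp$, and call $\kappa(\tau)=\tau^\perp(\Theta)$ its *singular mass*.

**Definition:** The prior $\Gamma$ is *dominated* if there is a $\sigma$-finite measure $m$ such that $\tau\ll m$ for $\Gamma$-almost every $\tau$.

This is equivalent to $\kappa(\tau)=0$ almost surely. One direction is immediate. For the other, if $m$ dominates then $\lambda\ll m$. The set where $d\lambda/dm$ vanishes is $\lambda$-null, hence almost surely $\tau$-null, and so $\tau\ll\lambda$ almost surely.

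A prior is dominated if it has countable support, or if it is carried by Lebesgue densities. If $\Theta$ is countable, every prior is dominated by counting measure.

**Remark:** On standard Borel spaces, the Lebesgue decomposition of one finite kernel with respect to another has a jointly measurable density. Likewise, conditional distributions $\nu(\cdot|\theta_i)$ have a version jointly measurable in $(\nu,\theta_i)$. See Kallenberg (2017, Chapter 1). We fix such versions throughout.

## 4. Social Learning

The results of this section hold for every prior and every $\sigma$, whether or not it is an equilibrium.

Imagine countably many gamblers, each holding a fixed theory $\nu_j$ about the type distribution. Gambler $j$ bets against the public forecast only when her theory disagrees with it by more than a tolerance $\eta$. The bets are fair under the public beliefs, so no gambler's wealth can grow without bound. Yet a gambler whose theory is within $\eta$ of the truth has an advantage whenever she bets. Her theory need not be exactly right, which is why countably many gamblers suffice.

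**Lemma 1: Betting with a Tolerance.** *Let $(\nu_j)$ be a countable family of finite measures on $\Theta$, and let $w_j>0$ satisfy $\sum_jw_j\le1$. Let $J=J(\tau)$ be a measurable index with $D(\nu_J,\tau)\le\eta$ almost surely. Put $x_{j,t}=(D(\nu_jK_t,p_t)-\eta)_+$. Then*
$$E\Big[\sqrt{w_J}\,\exp\Big(\tfrac12\sum_{t\ge0}x_{J,t}^2\Big)\Big]\le1.\tag{1}$$
*In particular, $\sum_tx_{J,t}^2$ is almost surely finite, and its expectation is at most $E\log(1/w_J)$.*

**Proof:** Take densities of $\nu_jK_t$ and $p_t$ with respect to their sum, and let $B_{j,t}$ be the set where the first is larger. This set depends measurably on $h^t$ and attains the supremum defining $D(\nu_jK_t,p_t)$. Let $I_{j,t}$ be the indicator of $s^{t+1}\in B_{j,t}$. Define
$$W_{j,T}=\exp\sum_{t<T}\Big(2x_{j,t}\big[I_{j,t}-p_t(B_{j,t})\big]-\tfrac12x_{j,t}^2\Big),$$
$$Z_T=\exp\sum_{t<T}\Big(-2x_{J,t}\big[I_{J,t}-q_t(B_{J,t})\big]-\tfrac12x_{J,t}^2\Big).$$

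Hoeffding's lemma states that $E e^{c(I-EI)}\le e^{c^2/8}$ for any real $c$ and any random variable $I$ with values in $[0,1]$. Applying it successively, conditional on $h^t$, gives $EW_{j,T}\le1$ for each fixed $j$. Applying it conditional on $(\tau,h^t)$ gives $EZ_T\le1$. It follows from the first bound that
$$E[w_JW_{J,T}]\le\sum_jw_jEW_{j,T}\le1 .$$

Since $D(\nu_JK_t,q_t)\le\eta$, we have $q_t(B_{J,t})\ge\nu_JK_t(B_{J,t})-\eta$. Thus $q_t(B_{J,t})-p_t(B_{J,t})\ge x_{J,t}$ whenever $x_{J,t}>0$. Therefore
$$W_{J,T}Z_T=\exp\sum_{t<T}\Big(2x_{J,t}\big[q_t(B_{J,t})-p_t(B_{J,t})\big]-x_{J,t}^2\Big)\ \ge\ \exp\sum_{t<T}x_{J,t}^2 .$$
By the Cauchy–Schwarz inequality, $E\sqrt{w_JW_{J,T}Z_T}\le1$. Monotone convergence now gives (1), and hence almost sure finiteness. The expectation bound is trivial if $E\log(1/w_J)=\infty$, and otherwise follows from (1) by Jensen's inequality. ∎

**Definition:** The *$\eta$-entropy* $H_\Gamma(\eta)\in[0,\infty]$ is the infimum of the Shannon entropy of $J(\tau)$ over all countable families $(\nu_j)$ in $\Delta(\Theta)$ and measurable indices $J$ with $\|\tau-\nu_{J(\tau)}\|\le\eta$ almost surely. It is infinite if there are none.

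**Lemma 2: Social Learning under an Arbitrary Prior.** *For every prior, stage game and strategy profile:*

*(i) $\limsup_te_t\le\kappa(\tau)$ almost surely;*

*(ii) $E\sum_{t\ge0}(e_t-2\eta)_+^2\le H_\Gamma(\eta)$ for every $\eta>0$.*

**Proof:** In the setting of Lemma 1, the triangle inequality gives
$$e_t\le D(\tau,\nu_J)+D(\nu_JK_t,p_t)\le D(\tau,\nu_J)+\eta+x_{J,t}.\tag{2}$$

For (i), note that $L^1(\lambda)$ is separable. Choose $g_1,g_2,\dots$ dense in its nonnegative cone, and set $\nu_j=g_j\lambda$ and $w_j=2^{-j}$. Let $J(\tau)$ be the first $j$ with $\int|g_j-g_\tau|\,d\lambda\le\eta$. Since $\tau\ge g_\tau\lambda$, we have $D(\nu_J,\tau)\le\eta$, so Lemma 1 gives $x_{J,t}\to0$ almost surely. Also $D(\tau,\nu_J)\le\kappa(\tau)+\eta$. By (2), $\limsup_te_t\le\kappa(\tau)+2\eta$ almost surely. Let $\eta$ decrease to zero along a sequence.

For (ii), take any family and index admitted in the definition of $H_\Gamma(\eta)$. Discard indices of probability zero and put $w_j=\Gamma(J=j)$. By (2), $(e_t-2\eta)_+\le x_{J,t}$. Lemma 1 bounds the expected sum of squares by the entropy of $J$. Take the infimum. ∎

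## 5. Equilibrium in Uncertain Recurring Games

Suppose profiles have law $\nu$ and the other roles follow $\alpha$. Type $\theta_i$ then expects from action $b$ the payoff
$$V_i(b,\theta_i;\alpha,\nu)=\iint u_i(b,a_{-i},\theta')\prod_{k\ne i}\alpha_k(da_k|\theta'_k)\,\nu(d\theta'|\theta_i).$$
Her *loss* from $b$ is $\sup_{b'}V_i(b',\theta_i;\alpha,\nu)-V_i(b,\theta_i;\alpha,\nu)$.

**Definition:** Draw the profile from $\nu$ and the actions from $\alpha$. The *regret* $r_i(\alpha,\nu)$ is the expected loss of role $i$. The profile $\alpha$ is a *tight $\epsilon$-Bayesian equilibrium* for $\nu$ if every role's loss is almost surely at most $\epsilon$. It is a *Bayesian equilibrium* if this holds with $\epsilon=0$.

Suprema over actions are universally measurable, and we integrate them with respect to completed measures. By measurable selection of nearly optimal actions (Bertsekas and Shreve (1978, Proposition 7.50)), $r_i$ is also the supremum of the ex ante gains from deviating to a measurable map $\Theta_i\to A_i$.

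Given $h^t$, the next profile has law $\tau_t$. Optimality given the history and one's own type therefore takes the following form.

**Definition:** The profile $\sigma$ is an *uncertain Bayesian equilibrium* if, almost surely, $\sigma^t$ is a Bayesian equilibrium for $\tau_t$ at every $t$.

In the countable model these are JK's notions, with types and histories of probability zero ignored.

## 6. Convergence to Bayesian Equilibrium

Examples 5 and 6 of JK show that correct public forecasts do not by themselves lead to equilibrium. We state their two conditions in a form suited to general spaces.

**Definition:** Signals are *payoff sufficient* if for each $i$ there is a measurable $\hat u_i:A_i\times\Theta_i\times S\to[0,1]$ such that
$$u_i(b,a_{-i},\theta)=\int\hat u_i(b,\theta_i,s)\,\mu(ds|a,\theta)\qquad\text{for all }b,a,\theta.\tag{3}$$

**Definition:** Let
$$e_t^*=\max_i\ \operatorname*{ess\,sup}_{\theta_i}\big\|\tau(\cdot|\theta_i)K_t-\tau_t(\cdot|\theta_i)K_t\big\|,$$
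where the essential supremum is taken under $\tau$. *Social learning implies private learning* if, almost surely, $e_t\to0$ implies $e_t^*\to0$.

JK's conditions imply these. For the second, note that their notion of closeness gives the same convergence as total variation. Measures that are $\epsilon$-close in their sense are within $2\epsilon$ in total variation. Conversely, for $\epsilon<1$, distance at most $\epsilon^2/4$ implies $\epsilon$-closeness, by Markov's inequality applied to the density ratio.

**Definition:** Let $\mathcal Q$ be a countable measurable partition of $\Theta$. Given $\tau$, a stage profile $\alpha$ *plays $\epsilon$-like $\beta$ on $\mathcal Q$* if the joint laws of the cell containing $\theta$ and the action profile, under $\alpha$ and under $\beta$, are within $\epsilon$ in total variation.

If $\Theta$ is countable, we may partition it into points. Then, outside a set of profiles of probability at most $\sqrt\epsilon$, each player's two mixed actions are within $\sqrt\epsilon$. Up to a change of $\epsilon$, this is JK's type-by-type notion.

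Following Milgrom and Weber (1985), say that $\tau$ has *absolutely continuous information* if the law of $(\theta_1,\dots,\theta_n)$ is absolutely continuous with respect to the product of its marginals. This always holds for countable or independent types.

**Theorem 1: Learning to Play Bayesian Equilibrium under a Dominated Prior.** *Suppose that $\Gamma$ is dominated and signals are payoff sufficient. Let $\sigma$ be an uncertain Bayesian equilibrium in which social learning implies private learning. Then the following hold almost surely.*

*(i) For every $\epsilon>0$ and all large $t$, $\sigma^t$ is a tight $\epsilon$-Bayesian equilibrium for $\tau$.*

*(ii) Suppose also that action sets are finite and $\tau$ has absolutely continuous information. For every countable measurable partition $\mathcal Q$, every $\epsilon>0$ and all large $t$, there is a Bayesian equilibrium $\beta^t$ for $\tau$ such that $\sigma^t$ plays $\epsilon$-like $\beta^t$ on $\mathcal Q$.*

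*In particular, in JK's model with countable types and finite actions, both conclusions of their Theorem 1 hold for every prior.*

**Proof:** For (i), fix $t$ and $i$. With probability one, the action taken in role $i$ at stage $t+1$ is optimal under $\tau_t$ for the realized type $\theta_i$. Also with probability one, both $\tau(\cdot|\theta_i)$ and $\tau_t(\cdot|\theta_i)$ are concentrated on $\pi_i^{-1}(\theta_i)$. These events therefore have conditional probability one given almost every $(\tau,h^t)$. For such a type, (3) gives
$$V_i(b,\theta_i;\sigma^t,\nu)=\int\hat u_i(b,\theta_i,s)\,\big(\nu(\cdot|\theta_i)K_t\big)(ds)$$
for all $b$ and for $\nu\in\{\tau,\tau_t\}$. For $\tau$-almost every type, the two payoff functions thus differ by at most $e_t^*$, uniformly in $b$. Hence $\sigma^t$ is a tight $2e_t^*$-Bayesian equilibrium for $\tau$. By Lemma 2(i), $e_t\to0$ almost surely, and so $e_t^*\to0$.

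For (ii), fix an outcome at which $r_i(\sigma^t,\tau)\to0$ for every $i$. This is the only consequence of (i) that we use, and the rest is a compactness argument in the manner of Milgrom and Weber.

Let $m_i$ be the law of $\theta_i$ under $\tau$. The stage strategies of role $i$ form a compact metrizable subset of $L^\infty(m_i)^{A_i}$ in the weak\* topology. For bounded measurable $f(a,\theta)$, absolutely continuous information allows us to write the expectation of $f$ under $\alpha$ as
$$\sum_a\int f_a(\theta_1,\dots,\theta_n)\prod_i\alpha_i(a_i|\theta_i)\,d(m_1\otimes\cdots\otimes m_n),$$
with each $f_a$ integrable. A term of this sum is continuous in $\alpha$ if $f_a$ is a product of integrable functions of the separate types. Finite sums of such products are dense in $L^1$, and the resulting approximation is uniform in $\alpha$. So the expectation of $f$ is continuous in $\alpha$.

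Suppose that (ii) fails along a subsequence, for some $\mathcal Q$ and $\epsilon$. Pass to a further subsequence on which $\sigma^t\to\beta$. The gain from any fixed deviation is continuous in the profile and is at most $r_i(\sigma^t,\tau)$ at $\sigma^t$. Thus $\beta$ is a Bayesian equilibrium for $\tau$. The probability of each pair of a cell and an action profile converges to its probability under $\beta$. There are countably many pairs, so Scheffé's lemma gives convergence in total variation. This is a contradiction. ∎

Example 2 satisfies every hypothesis except domination. Its payoffs depend only on the published actions, and $e_t^*=e_t$ because player 1 knows the whole profile while player 2 knows none of it.

The next example shows why part (ii) is stated with partitions.

**Example 3.** *No Type-by-Type Convergence with a Continuum of Types.*

Let $\theta=(x,y,z)$ have independent components, with $x$ and $y$ uniform on $[0,1]$ and $z\in\{-1,1\}$. The mean of $z$ is $0$ or $1/2$, with equal prior probabilities. Player 1 sees $x$, player 2 sees $y$, actions are $\pm1$, and the signal is $(a,\theta)$. Before rescaling,
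$$u_1=a_1\Big(a_2e^{xy}+\frac{z}{1+x}\Big),\qquad u_2=-a_1a_2e^{xy}.$$
Signals are payoff sufficient, and $e_t^*=e_t$ because only the law of $z$ is in doubt. Theorem 1 applies. Equilibria exist, as explained in Section 9.

Let $g(y)$ be player 2's mean action, and put $G(x)=\int_0^1e^{xy}g(y)\,dy$. If $z$ is known to have mean zero, expected payoffs sum to zero. Each player can secure zero, so in equilibrium player 1's best response payoff $\int_0^1|G|$ vanishes. The entire function $G$ is then zero, so all moments of $g$ vanish and $g=0$ almost everywhere. The same argument applies to the other player. In the unique equilibrium, almost every type mixes evenly.

In the recurring game, the posterior mean $\delta$ of $z$ is positive at every date. Player 1 is indifferent only where $(1+x)G(x)+\delta=0$. This entire function is nonzero at $x=-1$, so it has finitely many zeros in $[0,1]$. Thus, in every uncertain Bayesian equilibrium, almost every type of player 1 plays a pure action at every date. When the true mean is zero, her mixed action stays at distance $1/2$ from the equilibrium one.

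## 7. The Necessity of Domination

The failure in Example 2 used the atoms of $\tau$. If countably many actions are allowed, any singular part produces a failure, and Lemma 2(i) becomes an equality. As in JK's treatment of boundedly rational types, one role is given constant utility.

**Theorem 2: The Singular Mass Is the Exact Limit of Social Learning.** *For every $\Theta$ and every prior $\Gamma$, there is a two-role game over $\Theta$ with countable action and signal sets and deterministic payoff sufficient signals, together with an uncertain Bayesian equilibrium in which social learning implies private learning, such that almost surely*
$$e_t\to\kappa(\tau)\qquad\text{and}\qquad r_2(\sigma^t,\tau)\to\tfrac12\kappa(\tau).$$
*Hence conclusion (i) of Theorem 1 holds for all games over $\Theta$ and all equilibria satisfying the two information conditions if and only if $\Gamma$ is dominated.*

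**Proof:** Choose successively finer finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\Theta$ into nonempty sets that together generate its Borel sets. Let $\mathcal A_k$ be the algebra generated by $\mathcal P_k$, and let $\|\cdot\|_k$ denote total variation on $\mathcal A_k$. The countable algebra $\mathcal A=\bigcup_k\mathcal A_k$ generates the Borel sets, so $\|\nu-\nu'\|_k\uparrow\|\nu-\nu'\|$ for all $\nu,\nu'\in\Delta(\Theta)$.

Neither role has private information, so $e_t^*=e_t$. Role 1 chooses a level $k$ and a cell $C\in\mathcal P_k$. Role 2 chooses $B\in\mathcal A$. The signal is $(k,C,C')$, where $C'$ is the cell of $\mathcal P_k$ containing $\theta$. The payoffs are
$$u_1=0,\qquad u_2=\tfrac12\big(1+\mathbf 1\{C'\subseteq B\}-\mathbf 1\{C\subseteq B\}\big).$$
Signals are payoff sufficient, since $u_2$ is a function of $B$ and the signal, and the signal does not depend on $B$.

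At stage $t+1$, let role 1 use a deterministic level $k_t$, specified below, and draw $C$ with probability $\tau_t(C)$. Let role 2 choose the empty set. Under $\tau_t$, the cells $C$ and $C'$ have the same law, so every $B$ yields $1/2$. This is therefore an uncertain Bayesian equilibrium.

Under $\tau$, the action $B$ yields $\frac12+\frac12[\tau(\tilde B)-\tau_t(\tilde B)]$, where $\tilde B$ is the union of the cells of $\mathcal P_{k_t}$ contained in $B$. Under both $p_t$ and $q_t$, the cell $C$ is independent of $C'$ and is drawn from $\tau_t$. Hence
$$e_t=\|\tau-\tau_t\|_{k_t},\qquad r_2(\sigma^t,\tau)=\tfrac12e_t.$$

We choose the levels inductively. Once $k_0,\dots,k_{t-1}$ are fixed, so is the law of $(\tau,h^t)$, and $h^t$ takes finitely many values. At a history of probability $P(h^t)>0$ we have $\tau_t\le\lambda/P(h^t)$. Thus $\tau_t$ vanishes on a $\lambda$-null set carrying $\tau^\perp$, and $\|\tau-\tau_t\|\ge\kappa(\tau)$. We may therefore take $k_t$ so large that
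$$P\big(\|\tau-\tau_t\|_{k_t}<\kappa(\tau)-2^{-t}\big)\le2^{-t}.$$
The Borel–Cantelli lemma gives $\liminf_te_t\ge\kappa(\tau)$ almost surely, and Lemma 2(i) gives the matching upper bound.

Finally, a tight $\epsilon$-Bayesian equilibrium has regret at most $\epsilon$. So conclusion (i) of Theorem 1 fails almost surely on the event $\kappa(\tau)>0$, which has positive probability when $\Gamma$ is not dominated. ∎

## 8. The Number of Mistakes

Whether social learning implies private learning depends on the equilibrium and can be hard to check. We now replace the two information conditions by one condition on primitives, and we measure mistakes by regret.

**Definition:** Signals are *transparent* if each role $i$ satisfies at least one of the following.

(a) There is a measurable $\tilde u_i:A_i\times\Theta_i\times S\to[0,1]$ such that, for all $\tau$ in a set of prior probability one, all $\alpha$, and $\tau$-almost every $\theta_i$,
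$$V_i(b,\theta_i;\alpha,\tau)=\int\tilde u_i(b,\theta_i,s)\,(\tau K_\alpha)(ds)\qquad\text{for all }b.$$

(b) Condition (3) holds for $i$, and the signal reveals her type: there is a measurable $\phi_i$ with $\phi_i(s)=\theta_i$ almost surely under every $\mu(\cdot|a,\theta)$.

Case (a) holds when values are private, actions are published, and types are independent under almost every $\tau$: take $\tilde u_i(b,\theta_i,s)=u_i(b,a_{-i},\theta_i)$. The prior may correlate the marginals, as in Example 1, so a player's type may still tell her about her opponents. Case (b) allows correlated types and common values.

Let $N_i(\epsilon)$ be the number of dates $t\ge0$ with $r_i(\sigma^t,\tau)>\epsilon$.

**Theorem 3: Learning with Transparent Signals.** *Let $\Gamma$ be any prior, let signals be transparent, and let $\sigma$ be any uncertain Bayesian equilibrium. Then the following hold for each role $i$.*

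*(i) $E[\limsup_tr_i(\sigma^t,\tau)]\le4E\kappa(\tau)$. If $\Gamma$ is dominated, then almost surely all regrets tend to zero and conclusion (ii) of Theorem 1 holds.*

*(ii) For $0<\epsilon\le1$,*
$$EN_i(\epsilon)\le\frac{64\,H_\Gamma(\epsilon/16)}{\epsilon^2}.$$
*If $\Theta$ has $d$ elements, then $EN_i(\epsilon)\le64(d-1)\epsilon^{-2}\log(48/\epsilon)$, whatever the prior.*

**Proof:** The information of successive players in role $i$ is not nested, since each sees a different type. To obtain a filtration, adjoin one extra profile $\xi$, which has law $\tau$ conditional on $\tau$ and the infinite history $h^\infty$. For each $t$, the triple $(\tau,h^t,\xi)$ has the same law as $(\tau,h^t,\theta^{t+1})$. Put
$$\mathcal G_t=\sigma(h^t,\xi_i),\qquad y_t=E[e_t\mid\mathcal G_t],\qquad z_t=E[y_t\mid\tau,h^\infty].$$
We first show that, almost surely,
$$r_i(\sigma^t,\tau)\le2(e_t+z_t).\tag{4}$$

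In case (a), let $\bar V(b)=\int\tilde u_i(b,\xi_i,s)\,p_t(ds)$, which is $\mathcal G_t$-measurable. Almost surely,
$$\sup_b|V_i(b,\xi_i;\sigma^t,\tau)-\bar V(b)|\le e_t.$$
The law of $\xi$ given $(\tau,h^t,\xi_i)$ is $\tau(\cdot|\xi_i)$, and its law given $\mathcal G_t$ is $\tau_t(\cdot|\xi_i)$. The second measure is therefore the average of the first under the conditional law of $\tau$ given $\mathcal G_t$. Averaging the last display gives
$$\sup_b|V_i(b,\xi_i;\sigma^t,\tau_t)-\bar V(b)|\le y_t.$$
An action that is optimal under $\tau_t$ thus loses at most $2(e_t+y_t)$ under $\tau$. Integrating over the action and over $\xi$ gives (4).

In case (b), the ex ante gain under $\nu$ from a deviation $\beta_i:\Theta_i\to A_i$ is $\int g\,d(\nu K_t)$, where
$$g(s)=\hat u_i\big(\beta_i(\phi_i(s)),\phi_i(s),s\big)-\int\hat u_i\big(b,\phi_i(s),s\big)\,\sigma_i^t(db|\phi_i(s)).$$
Equilibrium gives $\int g\,dp_t\le0$. Since $|g|\le1$, it follows that $\int g\,dq_t\le2e_t$. Taking the supremum over deviations gives (4) again.

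For (i), let $Y_k=\sup_{t\ge k}e_t$. For $t\ge k$ we have $y_t\le E[Y_k\mid\mathcal G_t]$, so martingale convergence gives $E\limsup_ty_t\le EY_k$. Letting $k\to\infty$ and using Lemma 2(i), we obtain $E\limsup_ty_t\le E\kappa(\tau)$. Since $0\le y_t\le1$, the conditional Fatou lemma gives the same bound for $E\limsup_tz_t$. Now apply (4). The last assertion of (i) follows because the proof of Theorem 1(ii) used only that regrets vanish.

For (ii), let $\psi(x)=(x-\epsilon/8)_+^2$. If regret exceeds $\epsilon$, then (4) gives $\psi((e_t+z_t)/2)>\epsilon^2/64$. The function $\psi$ is convex, so Jensen's inequality gives $E\psi(z_t)\le E\psi(y_t)\le E\psi(e_t)$. Therefore
$$\frac{\epsilon^2}{64}EN_i(\epsilon)\le\sum_tE\psi\Big(\frac{e_t+z_t}2\Big)\le\sum_tE\psi(e_t)\le H_\Gamma(\epsilon/16),$$
by Lemma 2(ii).

If $|\Theta|=d$ and $\eta\le1$, take a maximal $\eta$-separated subset of $\Delta(\Theta)$. Every distribution is within $\eta$ of it. Comparing volumes of balls in the $(d-1)$-dimensional affine hull shows that it has at most $(1+2/\eta)^{d-1}$ points. Thus $H_\Gamma(\eta)\le(d-1)\log(3/\eta)$. ∎

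The factor $\log(1/\epsilon)$ cannot be removed, even with two types. An informed role can release information just fast enough to keep the public's error of order $\epsilon$. Each halving of the posterior standard deviation then takes about $\epsilon^{-2}$ stages.

**Theorem 4: Sharpness of the Bound.** *For every $d\ge2$ there is a finite two-role game with at most $d$ type profiles, independent private values and published actions, and a prior, with the following property. For every $0<\epsilon<1/288$, some uncertain Bayesian equilibrium has*
$$EN_2(\epsilon)\ \ge\ \frac{\lfloor d/2\rfloor}{60000\,\epsilon^2}\,\log\frac1{288\,\epsilon}.$$

**Proof:** Let $m=\lfloor d/2\rfloor$ and $\Theta=\{1,\dots,m\}\times\{0,1\}$. Draw $x$ uniformly from $[0,1]^m$, and set $\tau(j,1)=x_j/m$ and $\tau(j,0)=(1-x_j)/m$. Role 1 sees $\theta$, has constant utility, and announces a pair $(j,y)\in\Theta$. Role 2 has no private information, chooses $g\in\{0,1\}^m$, and receives $\mathbf 1\{g_j=y\}$. The signal is the action profile.

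Put $\delta=32\epsilon$. At a given history, let $\bar x_j$ and $v_j$ be the posterior mean and standard deviation of $x_j$, and let $\rho_j=\min\{1/2,\delta/v_j\}$. Type $(j,b)$ announces her true $j$, and announces $y=1$ with probability $\frac12+\rho_j(b-\bar x_j)$. Role 2 mixes uniformly. Under $\tau_t$ the bit $y$ is fair given $j$, so this is an equilibrium. Under $\tau$,
$$r_2(\sigma^t,\tau)=\frac1m\sum_j\rho_j|x_j-\bar x_j|.\tag{5}$$

Each signal multiplies the posterior density by a nonnegative affine function $1\pm2\rho_j(x_j-\bar x_j)$ of a single coordinate. The posterior is thus a product of log-concave densities $f_{j,t}$ on $[0,1]$. We use two facts about a density $f$ with standard deviation $v$. First, $-\int f\log f\le\log(v\sqrt{2\pi e})$, since the normal law maximizes entropy for a given variance. Second, if $f$ is log-concave then $f\le1/v$ (Lovász and Vempala (2007, Lemma 5.5)).

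Let $L_{j,t}=\int f_{j,t}\log f_{j,t}$. This is nonnegative and starts at zero. It changes only when $j$ is announced, which has probability $1/m$ regardless of $x$. In that event, its expected increase is the posterior mean of the relative entropy of a coin with bias $\frac12+\rho_j(x_j-\bar x_j)$ from a fair coin. A coin with bias $\frac12+c$ has relative entropy at most $4c^2$, so the increase is at most $4\rho_j^2v_j^2\le4\delta^2$. Hence
$$EL_{j,t}\le4\delta^2t/m.$$

Let $\Lambda=\log(1/(9\delta))>0$, and consider any date $t\le m\Lambda/(8\delta^2)$. By the first fact, $v_j<2\delta$ implies $L_{j,t}>\Lambda$. Markov's inequality shows that this has probability at most $1/2$. When $v_j\ge2\delta$, we have $\rho_j=\delta/v_j$, and by the second fact $|x_j-\bar x_j|>v_j/4$ has conditional probability at least $1/2$. Thus, for each $j$,
$$P\big(\rho_j|x_j-\bar x_j|>\delta/4\big)\ge1/4.$$

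The fraction of indices satisfying this inequality has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that event (5) exceeds $\delta/32=\epsilon$. Summing over these dates, which include $t=0$, gives $EN_2(\epsilon)\ge m\Lambda/(56\delta^2)$. Since $56\cdot32^2<60000$, the theorem follows. ∎

## 9. Concluding Remarks

First, our conclusions assume a common prior and hold for almost every $\tau$ under it. They say nothing about a prescribed distribution of prior probability zero. Also, Theorem 3 counts mistakes without dating the last one. No such date can be uniform over equilibria, since role 1 in Theorem 4 can send pure noise for as long as she likes before starting.

Second, Theorem 2 uses countably infinite action sets. With finite action sets, domination is sufficient by Theorem 1 and cannot simply be omitted by Example 2. We have not determined whether every undominated prior fails in some game with finitely many actions.

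Finally, Theorems 1 and 3 describe equilibria and do not assert that they exist. A stage game with finite action sets and absolutely continuous information has a Bayesian equilibrium (Milgrom and Weber (1985)). If this applies to each $\tau_t$, and $\tau_t$ takes countably many values at each date, an uncertain Bayesian equilibrium can be built stage by stage. That covers Examples 1 and 3, as well as JK's model under an arbitrary prior.
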